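# DISCRETE APPROXIMATIONS WITH EXACT ENDPOINTS FOR REVERSIBLE NONCONVEX DIFFERENTIAL INCLUSIONS, AND WORD METRICS OF NILPOTENT GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the free-time Bolza problem for a differential inclusion generated by finitely many smooth vector fields, closed under change of sign, whose Lie brackets of length at most $r$ span the state space. The endpoint constraints are arbitrary and are not perturbed. Neither calmness nor normality is assumed. We study how fast trajectories made of $N$ integral arcs approach the relaxed minimum, when the latter is attained. The standard argument gives the order $1/r$. We prove that for $r\ge3$ the worst-case order $\alpha_r$ satisfies
$$\lambda^{-1}\ln r\le 1/\alpha_r\le\lambda^{-1}\ln r+4,$$
where $\lambda=2.678\ldots$ solves $\lambda=1+\ln 2\lambda$. The same method shows that a word metric on a torsion-free nilpotent group of derived length $\ell\ge2$ differs from its relaxation, the Stoll metric, by $O(n^{1-2/(2\ell-1)})$ at distance $n$. This is the best exponent depending on $\ell$ alone. For lattices in Carnot groups of step $r\ge3$, we improve the known exponent $1/r$ in the error terms for volume growth and for convergence to the asymptotic cone to one of order $1/\ln r$.

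**Key words.** discrete approximations, differential inclusions, relaxation stability, endpoint constraints, nilpotent groups, word metrics

**Mathematics Subject Classification.** 49M25, 34A60, 53C17, 20F69

## 1. Introduction

Let $f_1,\dots,f_m$ be vector fields on $\mathbf R^n$. Our subject is the problem $(P)$ of minimizing

$$J[x]:=\varphi(x(0),x(T))+\int_0^T\Lambda(x(t),\dot x(t))\,dt\tag{1.1}$$

over all $T\ge0$ and all trajectories of the nonconvex differential inclusion

$$\dot x(t)\in F(x(t)):=\{f_1(x(t)),\dots,f_m(x(t))\}\quad\text{a.e. }t\in[0,T]\tag{1.2}$$

that satisfy

$$(x(0),x(T))\in\Omega.\tag{1.3}$$

The real-valued function $\varphi$ and the set $\Omega$ are arbitrary. We impose three hypotheses.

**(H1)** The fields are $C^\infty$, and the inclusion is *reversible*: each $-f_i$ is among $f_1,\dots,f_m$.

**(H2)** The Lie brackets of the $f_i$ of length at most $r$ span $\mathbf R^n$ at every point. Here $r\ge2$.

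**(H3)** The function $\Lambda$ is locally Lipschitzian.

In the *relaxed problem* $(R)$, the velocity is $\sum u_if_i(x)$ and the integrand is $\sum u_i\Lambda(x,f_i(x))$, with measurable $u_i\ge0$ and $\sum u_i=1$. The *discrete approximation* $(P_N)$ is the restriction of $(P)$ to concatenations of at most $N$ integral arcs of the fields $f_i$. Thus its steps are exact flows, and (1.3) is left unchanged. We ask how fast $\inf(P_N)$ tends to $\min(R)$.

The question comes from Mordukhovich [13], who approximates nonconvex inclusions by finite differences. He enlarges the endpoint constraints to keep the discrete problems feasible, and he obtains convergence to minimizers that are also minimizers of the relaxed problem. The link with the original problem is *relaxation stability*, for which he invokes calmness [5] or normality [20]. Under (H1) and (H2) relaxation stability always holds, but calmness may fail, and the size of the error is then unclear.

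The Euclidean error of discrete trajectories has been studied by Dontchev and Farkhi [8] and Veliov [19] in the convex case, and by Grammel [10] and Sandberg [16] in the nonconvex case. Under (H1) and (H2), an endpoint error $\eta$ can be repaired at the cost $O(\eta^{1/r})$. A scheme of Euclidean order $p$ therefore has a repair cost $O(N^{-p/r})$. Estimates based on this Hölder continuity are usual for minimum time problems; see, e.g., Colombo and Le [6].

The same barrier occurs in geometric group theory. The word length on a nilpotent group is the minimum time of a discrete nonconvex inclusion with exact endpoints. Pansu [15] identified its scaling limit. Stoll [18] proved that in step two it differs from the relaxed minimum time by a bounded amount. For step $r\ge3$, Breuillard and Le Donne [3] obtained the relative error $O(n^{-2/(3r)})$ in Pansu's theorem, and Gianella [9] improved this to $O(n^{-1/r})$, which is the best general bound known to us. It was conjectured in [3] that Stoll's theorem holds in every step. Bodart [2] disproved this in the Engel group, where the difference can be of order $n^{1/3}$.

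We show that the reciprocal of the true order grows only logarithmically with $r$. Throughout, $\lambda=2.678\ldots$ is the root greater than $1$ of $\lambda=1+\ln2\lambda$. The results are as follows.

1. Under (H1)–(H3), if $(R)$ has a solution, then
$$0\le\inf(P_N)-\min(R)\le CN^{-\alpha},\qquad 1/\alpha=3+\lambda^{-1}\ln(2r-2),$$
for large $N$. For each $r\ge3$ there is a minimum time problem whose order is at most $\lambda/\ln r$. The worst-case order is thus asymptotic to $\lambda/\ln r$.

2. On a finitely generated torsion-free nilpotent group of derived length $\ell\ge2$, the relative difference between the word metric and the Stoll metric is $O(n^{-2/(2\ell-1)})$, whatever the step. No better exponent is valid for all groups of derived length at most $\ell$. In particular, Bodart's example is extremal among metabelian nilpotent groups.

3. For lattices in Carnot groups of step $r\ge2$, with arbitrary finite symmetric generating sets, the relative errors in Pansu's theorem and in the volume asymptotics are $O(n^{-1/\Theta})$, where $\Theta=\min\{\ell,\,2+\lambda^{-1}\ln(r-1)\}$.

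The method is to repair an error near the place where it was made. There it is a short bracket and is cheap to correct, whereas after transport to the endpoint it may involve brackets of length $r$. Carathéodory's theorem concentrates the errors of a long block at a bounded number of places. What remains is quadratically smaller and is treated on longer blocks. The lower bounds come from systems which force such a hierarchy of scales on every trajectory.

Section 2 contains definitions and classical facts, and Section 3 the tools for moving errors along a word. The approximation theorem is proved for nilpotent groups in Section 4 and transferred to $(P)$ in Section 5. Section 6 gives the lower bounds, and Section 7 deals with word metrics. The letters $c,C$ denote positive constants which may change from line to line. They never depend on the scales $L,\varepsilon,h,N$.

## 2. Relaxation on Nilpotent Groups

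Let $G$ be a simply connected nilpotent Lie group whose Lie algebra $\mathfrak g$ is generated by $X_1,\dots,X_m$ and carries a Euclidean norm. Put
$$\mathfrak g_1=\mathfrak g^{(0)}=\mathfrak g,\qquad \mathfrak g_{k+1}=[\mathfrak g,\mathfrak g_k],\qquad \mathfrak g^{(j+1)}=[\mathfrak g^{(j)},\mathfrak g^{(j)}].$$
The *step* is at most $r$ if $\mathfrak g_{r+1}=0$. The *derived length* is at most $\ell$ if $\mathfrak g^{(\ell)}=0$.

The elements $e^{\pm X_i}$ are called *letters*. They generate a subgroup $\Gamma$, and $|\gamma|$ is the least number of letters needed to write $\gamma\in\Gamma$.

**2.1. DEFINITION.** For $K\ge0$, let $\rho_K(g)$ be the minimum time needed to reach $g$ from the identity along the left-invariant inclusion with velocity set
$$\operatorname{co}\{\pm X_1,\dots,\pm X_m\}+\{Z\in\mathfrak g_2:\ |Z|\le K\}.$$
We call $\rho:=\rho_0$ the *relaxed length*, or *Stoll length*.

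The minimum is attained, since the velocity set is convex and compact. The function $\rho_K$ is subadditive, $\rho_K\le\rho$, and $\rho(\gamma)\le|\gamma|$.

Suppose now that $G$ is *free* nilpotent of step $r$ on $X_1,\dots,X_m$. Then $\mathfrak g=V_1\oplus\dots\oplus V_r$, where $V_w$ is spanned by the brackets of length $w$. We take this sum orthogonal and write $Z^{[w]}$ for the components of $Z$. The dilation $\delta_a$ is the automorphism that multiplies $V_w$ by $a^w$. One has $\rho(\delta_ag)=a\rho(g)$. For $L\ge1$ put
$$|Z|_L:=|\delta_{1/L}Z|.$$

The next facts are classical; see [7, Chapter 5] for (i) and [1, 15] for (ii) and (iii).

**2.2. PROPOSITION.** *Let $G$ be free nilpotent.*

(i) *$\Gamma$ is a cocompact lattice in $G$. If $\mathfrak h=\mathfrak g^{(j)}\cap\mathfrak g_k$, then $\Gamma\cap\exp\mathfrak h$ is cocompact in $\exp\mathfrak h$.*

(ii) *$c\max_w|Z^{[w]}|^{1/w}\le\rho(e^Z)\le C\max_w|Z^{[w]}|^{1/w}$ for $Z\in\mathfrak g$, and $|\gamma|\le C\rho(\gamma)$ for $\gamma\in\Gamma$.*

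(iii) *The elements of a bounded subset of $G$ are products of boundedly many factors $e^{\tau X_i}$ with $|\tau|\le1$.*

We also need the quantitative Chow–Rashevskii theorem [1, 11, 14] and the expansion of a trajectory in iterated integrals [4].

**2.3. PROPOSITION.** *Assume* (H1) *and* (H2). *The following hold uniformly for $x$ in a compact set.*

(i) *If $|x-y|$ is small, then $x$ and $y$ are joined by at most $C$ integral arcs of the $f_i$, of total duration at most $C|x-y|^{1/r}$.*

(ii) *Let two $\mathbf R^m$-valued controls have $L^1$-norm at most $\eta$, with $\eta$ small. Suppose they lead from the identity to the same element of the free nilpotent group of step $p$; equivalently, their iterated integrals agree up to order $p$. Then the corresponding solutions of $\dot x=\sum u_if_i(x)$ starting at $x$ end within $C\eta^{p+1}$ of each other.*

## 3. Tools for Moving Errors

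In this section $G$ is free nilpotent of step $r$, and $D=\dim\mathfrak g$. Constants may depend on the number $A$ in the hypotheses.

**3.1. DEFINITION.** A *decorated word* is an expression
$$W=e^{Z_1}s_1\,e^{Z_2}s_2\cdots e^{Z_n}s_n,$$
where each $s_t$ is a letter or the identity, and the *decorations* $Z_t$ belong to $\mathfrak g_2$. We denote by $|W|$ the number of $t$ with $s_t\ne1$, and we put
$$\pi_t:=s_1\cdots s_{t-1},\qquad \operatorname{mass}_w(W):=\sum_t|Z_t^{[w]}|.$$

As an element of $G$,

$$W=\Big(\prod_{t=1}^n\exp(\operatorname{Ad}_{\pi_t}Z_t)\Big)\,\pi_{n+1}.\tag{3.1}$$

Given any norm $\|\cdot\|$ on $\mathfrak g$, Carathéodory's theorem for cones in $\mathfrak g\times\mathbf R$ provides numbers $\omega_t\ge0$, at most $D+1$ of them nonzero, such that

$$\sum\omega_t\operatorname{Ad}_{\pi_t}Z_t=\sum\operatorname{Ad}_{\pi_t}Z_t,\qquad\sum\omega_t\|Z_t\|=\sum\|Z_t\|.\tag{3.2}$$

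We call the passage from $Z_t$ to $\omega_tZ_t$ *concentration*. Unless another norm is named, it is performed in the Euclidean norm. It can also be applied to selected components of the $Z_t$.

**3.2. LEMMA.** *Let $W$ and $W'$ have the same $s_t$, with $|W|\le AL$, and let their decorations $Z_t,Z_t'$ lie in an ideal $\mathfrak h$. Suppose that*
$$U:=\sum\operatorname{Ad}_{\pi_t}(Z_t-Z_t')\in[\mathfrak h,\mathfrak h],\qquad\eta:=\sum(|Z_t|_L+|Z_t'|_L)\le A.$$
*Then $W=e^EW'$ with $E\in[\mathfrak h,\mathfrak h]$ and $|E|_L\le C\eta$. If $U=0$, then $|E|_L\le C\eta^2$.*

*Proof.* Let $B_1,\dots,B_p\in\mathfrak g$ have $\sum|B_i|$ bounded by a constant, and put $S_i=\log(e^{B_1}\cdots e^{B_i})$. The partial products lie within left-invariant Riemannian distance $\sum|B_i|$ of the identity, so $|S_i|\le C\sum_j|B_j|$. The Campbell–Hausdorff formula gives $|S_i-S_{i-1}-B_i|\le C|S_{i-1}||B_i|$. Hence, uniformly in $p$,

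$$\Big|S_p-\sum B_i\Big|\le C\Big(\sum|B_i|\Big)^2.\tag{3.3}$$

By (3.1), $e^E:=W(W')^{-1}$ is a product of exponentials of the elements $\operatorname{Ad}_{\pi_t}Z_t$ and $-\operatorname{Ad}_{\pi_t}Z_t'$ of $\mathfrak h$. Therefore $E-U\in[\mathfrak h,\mathfrak h]$. The elements $\delta_{1/L}\pi_t$ lie in a fixed compact set. Applying $\delta_{1/L}$ and (3.3), we get $|U|_L\le C\eta$ and $|E-U|_L\le C\eta^2$. $\square$

Concentrated decorations need not belong to the lattice. The next lemma converts them into letters, up to errors in a deeper layer.

**3.3. LEMMA.** *Let $j\ge1$, $k\ge2$, and $R\ge1$. Suppose that at most $A$ decorations of $W$ are marked, and that each marked $Z_t$ lies in $\mathfrak g^{(j)}\cap\mathfrak g_k$ and satisfies $\rho(e^{Z_t})\le R$. Then $W=W_1b$ with $\rho(b)\le C$ and $|W_1|\le|W|+CR$. The decorations of $W_1$ are:*

(i) *the unmarked decorations of $W$, each transformed by some $\operatorname{Ad}_\beta$ with $\rho(\beta)\le C$;*

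(ii) *at most $|W_1|$ further elements of $\mathfrak g^{(j)}\cap\mathfrak g_{k+1}$, of norm at most $C$.*

*Proof.* By Proposition 2.2, a marked factor equals $\gamma\beta$, where $\gamma\in\Gamma$, $|\gamma|\le CR$, and $\beta$ is a bounded element of $\exp(\mathfrak g^{(j)}\cap\mathfrak g_k)$. Write $\gamma$ in letters. Now sweep from left to right, carrying the product of the factors $\beta$ met so far. This product stays bounded, because it has at most $A$ factors. The identities
$$\beta e^Z=e^{\operatorname{Ad}_\beta Z}\beta,\qquad\beta s=(\beta s\beta^{-1}s^{-1})\,s\,\beta$$
produce the decorations (i) and (ii), respectively. $\square$

**3.4. LEMMA.** *Let $j\ge1$, $|W|\le AL$, and $1\le R\le AL$. Suppose that $W$ has at most $A$ nonzero decorations, all lying in $\mathfrak g^{(j)}$ and satisfying $\rho(e^{Z_t})\le R$. Then $W=e^E\gamma b$, where $\gamma\in\Gamma$ and*
$$E\in\mathfrak g^{(j+1)},\quad|E|_L\le C/L,\quad|\gamma|\le|W|+C(R+L^{1/3}),\quad\rho(b)\le C.$$

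*Proof.* Suppose the decorations lie in $\mathfrak g^{(j)}\cap\mathfrak g_k$; initially $k=2$. Mark all nonzero ones and apply Lemma 3.3. The new decorations lie in $\mathfrak g^{(j)}\cap\mathfrak g_{k+1}\subset\mathfrak g_3$ and have total norm at most $CL$.

Concentrate them. At most $D+1$ remain, each with $\rho(e^Z)\le CL^{1/3}$. By Lemma 3.2 with $\eta\le CL^{-2}$, this creates a left factor $e^{E'}$ with $E'\in\mathfrak g^{(j+1)}$ and $|E'|_L\le C/L$.

We are now in the initial situation, with $k+1$ in place of $k$ and $CL^{1/3}$ in place of $R$. After at most $r-1$ rounds no decoration is left. The left factors are combined by (3.3). $\square$

## 4. Discrete Approximations on Nilpotent Groups

**4.1. THEOREM.** *Let $G$ be a simply connected nilpotent Lie group of step at most $r$ and derived length at most $\ell$, where $r,\ell\ge2$. Let $X_1,\dots,X_m$ generate $\mathfrak g$, and let $K\ge0$. Let $\Theta$ be one of the following numbers:*

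(a) $\Theta=2+\lambda^{-1}\ln(r-1)$;

(b) $\Theta=\ell$;

(c) $\Theta=\ell-\frac12$, *provided that $K=0$.*

*Then there is $C$ such that, for all $L\ge1$, every $g\in G$ with $\rho_K(g)\le L$ can be written as $g=\gamma b$, where*
$$\gamma\in\Gamma,\qquad|\gamma|\le\rho_K(g)+CL^{1-1/\Theta},\qquad\rho(b)\le C.$$

The free nilpotent group of step $r$ maps onto $G$. An optimal path for $\rho_K$ lifts to an admissible path for some $\rho_{K'}$, with $K'=0$ if $K=0$. We may therefore assume that $G$ is free. In cases (b) and (c) we may also allow an additional factor from $\exp\mathfrak g^{(\ell)}$, since it disappears in the quotient. We write $\sigma=\rho_K$.

Fix a compact set $Q\ni1$ with $G=\Gamma Q$, and put $C_0=\max_Q\rho$. A bounded right factor $b$ can always be replaced by an element of $Q$ at the cost of boundedly many letters. We do this without comment.

We shall use the following *splitting into $M$ blocks*. Cut an optimal path to obtain $g=g_1\cdots g_M$ with $\sigma(g_i)\le\sigma(g)/M$. Starting with $b_0=1$, represent successively $b_{i-1}g_i=W_ib_i$ with $b_i\in Q$. Then

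$$g=W_1\cdots W_Mb_M,\qquad\sigma(b_{i-1}g_i)\le\sigma(g)/M+C_0.\tag{4.1}$$

Since $Q$ is fixed, the constants do not grow from block to block.

Next we describe how a path is rounded. Identify $V_1$ with $\mathbf R^m$. Let $p_1,\dots,p_n\in G$ satisfy $\log p_t\in\tau_tX_{i_t}+\mathfrak g_2$ with $|\tau_t|\le1$, and put $y_t=\sum_{a\le t}\tau_aX_{i_a}$. Suppose that points $\hat y_t\in\mathbf Z^m$ are given with
$$\hat y_0=0,\qquad\hat y_t-\hat y_{t-1}=\kappa_tX_{i_t},\quad\kappa_t\in\{0,\pm1\},\qquad\zeta_t:=\hat y_t-y_t\in[-1,1]^m.$$
Define

$$s_t=e^{\kappa_tX_{i_t}},\qquad e^{Z_t}=e^{-\zeta_{t-1}}\,p_t\,e^{\zeta_t}\,s_t^{-1}.\tag{4.2}$$

Then $Z_t\in\mathfrak g_2$, and $p_1\cdots p_ne^{\zeta_n}$ equals the decorated word $\prod e^{Z_t}s_t$.

One admissible choice is the familiar rounding by a shifted grid, $\hat y_t=\lfloor y_t+\theta\rfloor$ coordinatewise, with $\theta\in[0,1)^m$. For uniformly distributed $\theta$,

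$$\mathbf E\,\zeta_t=0,\qquad\mathbf E\,|\kappa_t|=|\tau_t|.\tag{4.3}$$

**4.2. LEMMA.** *If $L\ge1$ and $\sigma(g)\le L$, then $g=Wb$ with $|W|\le\sigma(g)$, $\sum|Z_t|\le CL$, and $\rho(b)\le C$.*

*Proof.* Cut an optimal path into $\lceil L\rceil$ pieces of duration at most $1$. The increment over a piece is bounded. Modulo $\exp\mathfrak g_2$ it equals $\prod_ie^{\tau_iX_i}$, where $\sum|\tau_i|$ does not exceed the duration of the piece. Thus $g=p_1\cdots p_n$ with bounded $p_t$ as above, $n\le2mL$, and $\sum|\tau_t|\le\sigma(g)$. By (4.3), some $\theta$ gives $\sum|\kappa_t|\le\sigma(g)$. The $Z_t$ in (4.2) are bounded. $\square$

*Proof of Theorem* 4.1(a). Let $0<\varepsilon\le1$. Put $L_1=1/\varepsilon$ and, for $k\ge2$,
$$\Theta_k=2+\lambda^{-1}\ln(k-1),\qquad L_k=\varepsilon^{-\Theta_k},$$
$$\mu_k(w)=\max\big(\{1\}\cup\{\varepsilon^{2j}L_j^{w-1}:\ 2\le j<k\}\big).$$

The function $\lambda^{-1}\ln x-1+2/x$ on $(0,\infty)$ has its minimum at $x=2\lambda$, where it vanishes. Taking $x=(k-1)/(j-1)$, we obtain
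$$\Theta_k-\Theta_j\ge\frac{k-2j}{k-1}\qquad(2\le j<k).$$
Also $L_k\ge L_j$ and $\Theta_k\ge k/(k-1)$. It follows that

$$\mu_k(w)\le\varepsilon^kL_k^{w-1}\qquad\text{for }w\ge k.\tag{4.4}$$

We prove the following assertion by induction on $k=2,\dots,r+1$.

$(\mathrm A_k)$ *If $L\ge L_{k-1}$ and $\sigma(g)\le L$, then $g=Wb$, where $b\in Q$, all decorations lie in $\mathfrak g_k$, and*
$$|W|\le\sigma(g)+C\varepsilon L,\qquad\operatorname{mass}_w(W)\le CL\mu_k(w)\quad(k\le w\le r).$$

Lemma 4.2 gives $(\mathrm A_2)$. Assume $(\mathrm A_k)$ with $k\le r$, and first consider $g$ with $\sigma(g)\le(1+C_0)L_k$. By (4.4), $g=Wb$ with
$$\operatorname{mass}_k(W)\le C(\varepsilon L_k)^k,\qquad\sum|Z_t|_{L_k}\le C\varepsilon^k.$$

Concentrate the components $Z_t^{[k]}$. Form $W'$ by replacing each $e^{Z_t}$ with
$$\exp(Z_t-Z_t^{[k]})\,\exp(\omega_tZ_t^{[k]}),$$
regarding the two factors as separated by an identity element. Lemma 3.2 applies with $U=0$ and gives
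$$W=e^EW',\qquad E\in\mathfrak g_{k+1},\qquad|E^{[w]}|\le C\varepsilon^{2k}L_k^w.$$

The at most $D+1$ nontrivial factors $\exp(\omega_tZ_t^{[k]})$ have relaxed length at most $C\varepsilon L_k$. Mark them and apply Lemma 3.3 with $j=1$. Regarding $E$ as one more decoration, we obtain $g=W''b''$ with $b''\in Q$. All decorations of $W''$ lie in $\mathfrak g_{k+1}$, and
$$|W''|\le\sigma(g)+C\varepsilon L_k,$$
$$\operatorname{mass}_w(W'')\le CL_k\big(\mu_k(w)+1+\varepsilon^{2k}L_k^{w-1}\big)\le CL_k\,\mu_{k+1}(w).$$
Here we used that $(\operatorname{Ad}_\beta Z)^{[w]}$ involves only components of $Z$ of degree at most $w$, and that $\mu_k(w)$ is nondecreasing in $w$.

For arbitrary $L\ge L_k$, split into $M=\lceil L/L_k\rceil$ blocks as in (4.1) and add these estimates. Since $\varepsilon L_k\ge1$, the term $MC_0$ is absorbed in $C\varepsilon L$. This proves $(\mathrm A_{k+1})$.

In $(\mathrm A_{r+1})$ there are no decorations. Choosing $\varepsilon=L^{-1/\Theta_r}$ gives (a). $\square$

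For (b) and (c) we descend the derived series. The first stage is the following lemma.

**4.3. LEMMA.** *If $L\ge1$ and $\sigma(g)\le L$, then $g=e^E\gamma b$, where*
$$E\in\mathfrak g^{(2)},\qquad|E|_L\le C/L,\qquad b\in Q,\qquad|\gamma|\le\sigma(g)+CL^{1/2}.$$
*If $K=0$, then $L^{1/2}$ can be replaced by $L^{1/3}$.*

*Proof.* Concentrate the decorations given by Lemma 4.2. Those that remain have relaxed length at most $CL^{1/2}$. Lemma 3.2 with $\eta\le C/L$, followed by Lemma 3.4 with $j=1$, proves the first assertion.

Let $K=0$. Approximating an optimal relaxed control weakly by piecewise constant original controls, write
$$g=p_1\cdots p_nb,\qquad p_t=e^{\tau_tX_{i_t}},\qquad\sum|\tau_t|\le\rho(g),\qquad\rho(b)\le1.$$
After subdivision, $|\tau_t|\le1$ and the indices form $M=\lceil L^{1/3}\rceil$ consecutive blocks $I_a$ with $\sum_{I_a}|\tau_t|\le L^{2/3}$.

We round $I_a$ with its own shift $\theta^a$, to be chosen below. Between adjacent blocks we insert $m$ auxiliary steps with $\tau_t=0$, which change the rounding one coordinate at a time.

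In (4.2), $Z_t$ is now a polynomial in $\zeta_{t-1},\tau_t,\kappa_t$ that vanishes for $\tau_t=\kappa_t=0$. This and the Campbell–Hausdorff formula give

$$|Z_t|\le C(|\tau_t|+|\kappa_t|),\qquad v_t:=Z_t^{[2]}=-\tfrac12(\tau_t+\kappa_t)[\zeta_{t-1},X_{i_t}].\tag{4.5}$$

For $t\in I_a$, the number $\kappa_t$ depends only on coordinate $i_t$ of the shift. The bracket in (4.5) depends only on the other coordinates and has mean zero. Hence $\mathbf Ev_t=0$.

Put
$$B_a(\theta)=\sum_{t\in I_a}\operatorname{Ad}_{\exp y_{t-1}}v_t(\theta),\qquad n_a(\theta)=\sum_{t\in I_a}|\kappa_t(\theta)|.$$
These functions take finitely many values. By averaging, the point $(0,\sum|\tau_t|)$ lies in the sum over $a$ of the convex hulls of the ranges of $(B_a,n_a)$. The Shapley–Folkman lemma [17] provides finitely supported probability measures $\nu_a$, all but at most $D+1$ of them Dirac measures, such that
$$\sum_a\int B_a\,d\nu_a=0,\qquad\sum_a\int n_a\,d\nu_a=\sum|\tau_t|.$$

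If $\nu_a$ is a Dirac measure, let $\theta^a$ be its atom. Otherwise let $\theta^a$ minimize $n_a$, so that $n_a(\theta^a)\le L^{2/3}$ by (4.3). Put
$$\Delta=\sum_a\Big(\int n_a\,d\nu_a-n_a(\theta^a)\Big)\in[0,L].$$
The resulting decorated word $W$ satisfies

$$|W|\le\rho(g)-\Delta+mM,\qquad\sum|Z_t|\le CL.\tag{4.6}$$

Let $\bar v_t=\int v_t\,d\nu_a$ for $t\in I_a$, and let $\bar v_t=0$ at auxiliary steps. Define
$$Z_t'=Z_t-\operatorname{Ad}_{\exp(-\zeta_{t-1})}\bar v_t.$$
The action of $\operatorname{Ad}_x$ on $\mathfrak g^{(1)}/\mathfrak g^{(2)}$ depends only on $x$ modulo $\exp\mathfrak g_2$. Moreover, $\pi_t\exp(-\zeta_{t-1})$ is congruent to $\exp y_{t-1}$ modulo that subgroup. Therefore
$$\sum\operatorname{Ad}_{\pi_t}(Z_t-Z_t')\equiv\sum_a\int B_a\,d\nu_a=0\pmod{\mathfrak g^{(2)}}.$$

The $V_2$-component of $Z_t'$ is $v_t-\bar v_t$. It vanishes outside the auxiliary steps and the exceptional blocks. By (4.5),
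$$\sum|(Z_t')^{[2]}|\le C(L^{2/3}+\Delta),\qquad\sum|Z_t'|\le CL.$$

Concentrate the $V_2$-components and the $\mathfrak g_3$-components of the $Z_t'$ separately. At most $2D+2$ decorations remain, each of relaxed length at most $C(L^{1/3}+\Delta^{1/2})$. Lemma 3.2 with $\eta\le C/L$ and Lemma 3.4 now give the required representation. By (4.6),
$$|\gamma|\le\rho(g)-\Delta+C\Delta^{1/2}+CL^{1/3}\le\rho(g)+CL^{1/3}.\qquad\square$$

*Proof of Theorem* 4.1(b), (c). Let $\Theta=\ell$ or $\Theta=\ell-\frac12$, respectively. We prove the following assertion by induction on $\ell\ge2$.

$(\mathrm B_\ell)$ *If $L\ge1$ and $\sigma(g)\le L$, then $g=e^E\gamma b$, where*
$$E\in\mathfrak g^{(\ell)},\qquad|E|_L\le CL^{-1/\Theta},\qquad|\gamma|\le\sigma(g)+CL^{1-1/\Theta},\qquad b\in Q.$$

Lemma 4.3 gives $(\mathrm B_2)$. Assume $(\mathrm B_\ell)$. Given $L$, put
$$\varepsilon=L^{-1/(\Theta+1)},\qquad L'=\varepsilon L=\varepsilon^{-\Theta},\qquad M=\lceil1/\varepsilon\rceil.$$
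Split $g$ into $M$ blocks and apply $(\mathrm B_\ell)$ to each at the scale $(1+C_0)L'$. We obtain $g=Wb$ with $W=\prod_ie^{E_i}\gamma_i$, $E_i\in\mathfrak g^{(\ell)}$, and
$$|W|\le\sigma(g)+CM(1+\varepsilon L')\le\sigma(g)+CL',\qquad\sum|E_i|_{L'}\le CM\varepsilon\le C.$$

Concentrate the $E_i$ in the norm $|\cdot|_{L'}$. The remaining decorations have relaxed length at most $CL'$. Since $|\cdot|_L\le\varepsilon|\cdot|_{L'}$, Lemma 3.2 applies with $\eta\le C\varepsilon$. Then apply Lemma 3.4 with $j=\ell$ and $R=CL'$.

The combined left factor $e^E$ has $E\in\mathfrak g^{(\ell+1)}$ and $|E|_L\le C\varepsilon$. The excess length is at most $C(L'+L^{1/3})\le C\varepsilon L$. This is $(\mathrm B_{\ell+1})$, with $\Theta+1$ in place of $\Theta$. $\square$

## 5. Discrete Approximations for the Bolza Problem

We return to (1.2). The fields need not generate a nilpotent Lie algebra.

**5.1. THEOREM.** *Assume* (H1)–(H3), *and let $1/\alpha=3+\lambda^{-1}\ln(2r-2)$. Let $\bar x$ be a relaxed trajectory on $[0,T]$, $T>0$, with control $u$ and relaxed cost $\hat J$. For every small $h>0$ there is a trajectory $x_h$ of* (1.2) *on an interval $[0,T_h]$ such that*
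$$x_h(0)=\bar x(0),\qquad x_h(T_h)=\bar x(T),\qquad T\le T_h\le T+Ch^\alpha,$$
$$\max_{[0,T]}|x_h-\bar x|\le Ch^\alpha,\qquad|J[x_h]-\hat J|\le Ch^\alpha.$$
*It consists of integral arcs of duration $h$ and at most $Ch^{-\alpha}$ shorter ones.*

*Consequently, if $(R)$ has a solution, then $0\le\inf(P_N)-\min(R)\le CN^{-\alpha}$ for all large $N$.*

*Proof.* Let $G$ be free nilpotent of step $2r-1$, with one generator $X_i$ for each $f_i$. Opposite fields thus receive independent generators. Put $\Theta=2+\lambda^{-1}\ln(2r-2)$ and $\varepsilon=h^\alpha$, so that $\varepsilon/h=\varepsilon^{-\Theta}$.

Divide $[0,T]$ into $M=\lceil T/\varepsilon\rceil$ equal intervals, and fix one of them, $I$. Let $g\in G$ be reached by the control $u|_I$. Then $\rho(\delta_{1/h}g)\le|I|/h\le\varepsilon^{-\Theta}$. Apply Theorem 4.1(a) to $\delta_{1/h}g$, use Proposition 2.2(iii) for the bounded factor, and dilate by $h$. The result is a control that reaches $g$ and whose values are signed coordinate vectors $\pm e_i$. It consists of steps of duration $h$ and boundedly many shorter steps. Its duration is at most
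$$|I|+Ch\,\varepsilon^{1-\Theta}+Ch\le|I|+C\varepsilon^2.$$

Apply this control to the fields $f_i$, starting from the value of $\bar x$ at the left end of $I$. By (H1) we get a trajectory of (1.2). By Proposition 2.3(ii), it misses the value of $\bar x$ at the right end by at most $C\varepsilon^{2r}$. Proposition 2.3(i) closes this gap with boundedly many arcs of total duration at most $C\varepsilon^2$. We cut each of them into steps of duration $h$ and a remainder.

Let $T^+$ and $T^-$ be the total times that the control reaching $g$ spends at the vectors $e_i$ and $-e_i$, respectively. Its integral equals $\int_Iu$, and $\sum u_i=1$. Hence $T^+-T^-=|I|$, and so $T^-\le C\varepsilon^2$. Thus the piece constructed has duration between $|I|$ and $|I|+C\varepsilon^2$, and it follows $f_i$ for the time $\int_Iu_i+O(\varepsilon^2)$. It stays within $C\varepsilon$ of its starting point. By (H3), its integral cost differs from the relaxed cost on $I$ by $O(\varepsilon^2)$.

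Concatenating the $M$ pieces gives $x_h$ and all the estimates. The number of arcs is at most $C/h$, so $x_h$ is admissible in $(P_N)$ for $h=C/N$ whenever $\bar x$ satisfies (1.3). Finally, every trajectory admissible in $(P_N)$ is admissible in $(R)$ with the same cost. $\square$

**5.2. Remark.** If $\bar x$ is a trajectory of (1.2), then $u$ can be taken with values among the $e_i$. The controls of $x_h$ converge weakly to $u$ in $L^2[0,T]$ and have the same norm, so they converge strongly. Hence $\dot x_h\to\dot{\bar x}$ in $L^2[0,T]$. For the present class of inclusions, this is a counterpart of [13, Theorem 3.1] in which both endpoints are kept.

## 6. Lower Bounds

Fix odd integers $3=k_1<k_2<\dots<k_q$ with $k_{j+1}>2k_j$. Put

$$\vartheta_0=0,\qquad\vartheta_1=\frac32,\qquad\vartheta_{j+1}=\vartheta_j+\frac{k_{j+1}-2k_j}{k_{j+1}-1}\quad(1\le j<q).\tag{6.1}$$

Let $d_j=(k_{j+1}-1)/2-k_j\ge0$ for $j<q$, and $d_q=0$. Consider the system

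$$\dot\xi=u,\qquad\dot y_1=v,\qquad\dot z_{j,0}=y_j^2\,u,\qquad\dot z_{j,i}=z_{j,i-1}\,u\quad(1\le i\le d_j),\tag{6.2}$$

where $1\le j\le q$, $y_{j+1}:=z_{j,d_j}$, and $u,v\in\{-1,1\}$. Write its right-hand side as $uX+vY$. The four admissible fields are $\pm(X+Y)$ and $\pm(X-Y)$.

For $q=1$ the fields generate the Engel algebra, and the estimate below is essentially Bodart's [2]. It is also related to the minimality proofs for abnormal curves in [12].

Give $\xi$ and $y_1$ weight $1$, and give $z_{j,i}$ weight $k_j+i$. Then $y_j$ has weight $(k_j-1)/2$, and $X,Y$ are homogeneous of degree $-1$. They generate a nilpotent Lie algebra $\mathfrak g$ of complete fields, of step at most $k_q$.

Its derived length is at most $q+1$. To see this, assign level $0$ to $\xi,y_1$ and level $j$ to the $z_{j,i}$. Let $\mathfrak a_j$ consist of the polynomial fields whose components of level less than $j$ vanish and whose other components depend only on variables of strictly lower level. Then $[X,Y]\in\mathfrak a_1$, both $\operatorname{ad}X$ and $\operatorname{ad}Y$ preserve $\mathfrak a_1$, and $[\mathfrak a_j,\mathfrak a_j]\subset\mathfrak a_{j+1}$. Hence $\mathfrak g^{(q+1)}\subset\mathfrak a_{q+1}=0$.

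The relaxed control $(u,v)=(1,0)$ leads from the origin to $(1,0,\dots,0)$ in time $1$, which is optimal.

**6.1. THEOREM.** *There is $c>0$ such that, for all large $N$, every trajectory of* (6.2) *from the origin to $(1,0,\dots,0)$ consisting of at most $N$ arcs has duration at least $1+cN^{-1/\vartheta_q}$.*

For a time interval $I$, let $\beta(I)$ be the measure of $\{t\in I:u(t)=-1\}$. We first bound the effect of this backward motion. The bound must be independent of the size of the state.

**6.2. LEMMA.** *Let $\psi$ be a nonnegative polynomial on $\mathbf R$ of degree at most $p$. For every trajectory of* (6.2), *every $j$, and every compact interval $I$ with $\beta(I)\le|I|/8$,*
$$\int_I\psi(\xi)y_j^2u\,dt\ \ge\ c\int_I\psi(\xi)y_j^2\,dt-C\beta(I)^{k_j}\max_I\psi(\xi).$$
*The constants depend only on $p$ and the system.*

*Proof.* We use the Calderón–Zygmund decomposition. The maximal dyadic subintervals $J$ of $I$ with $\beta(J)>|J|/8$ satisfy $\beta(J)\le|J|/4$ and $\sum|J|\le8\beta(I)$. Almost everywhere outside them, $u=1$. It therefore suffices to prove the inequality on such a $J$, with $|J|^{k_j}$ in place of $\beta(I)^{k_j}$.

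By dilation and translation, assume $J=[0,1]$ and $\xi(0)=0$. Then $|\xi|\le1$ and $\xi(1)\ge1/2$. Let $P_j(\xi)$ be the $y_j$-coordinate of the integral curve of $X$ through the initial state. It is a polynomial of bounded degree. Put $a_j=1+\max_{[-1,1]}|P_j|$ and $\theta_j=2^{1-j}$. We claim that

$$|y_j(t)-P_j(\xi(t))|\le Ca_j^{1-\theta_j}\qquad(0\le t\le1).\tag{6.3}$$

For $j=1$ this follows from $|v|=1$. If it holds for $j$, then

$$|y_j^2-P_j(\xi)^2|\le Ca_j^{2-\theta_j}.\tag{6.4}$$

Integrating $d_j+1$ times against $u\,dt$ gives the same bound for $|y_{j+1}-P_{j+1}(\xi)|$. The derivative of $P_{j+1}$ of order $d_j+1$ is $P_j^2$. Since the degrees are bounded, $a_j^2\le Ca_{j+1}$. This proves (6.3) for $j+1$.

Normalize $\max_{[-1,1]}\psi=1$; then $\max_J\psi(\xi)\ge\max_{[0,1/2]}\psi\ge c$. Compactness in the spaces of polynomials of bounded degree gives $\int_0^{1/2}\psi P_j^2\ge c(a_j-1)^2$. By (6.4),
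$$\int_0^1\psi(\xi)y_j^2u\,dt\ge\int_0^{\xi(1)}\psi P_j^2\,d\xi-Ca_j^{2-\theta_j}\ge ca_j^2-C.$$
On the other hand, $\int_0^1\psi(\xi)y_j^2\,dt\le Ca_j^2$ by (6.3). $\square$

*Proof of Theorem* 6.1. Put
$$h=1/N,\qquad\varepsilon=h^{1/\vartheta_q},\qquad L_j=h\varepsilon^{-\vartheta_j}.$$
Then $L_0=h$ and $L_q=1$, and $L_j\ge3L_{j-1}$ for large $N$.

Suppose that the duration satisfies $T\le1+2\kappa\varepsilon$, where $\kappa>0$ is a small constant to be chosen. Since $\xi(T)=1$, we have $T\ge1$ and $\beta([0,T])\le\kappa\varepsilon$.

Put $K_j=24^{q-j}$. Call an interval $I$ *$j$-good* if $\beta(I)\le K_j\kappa\varepsilon|I|$ and its interior contains at most $K_j|I|/h$ switching times. Thus $[0,T]$ is $q$-good. We claim that, for small $\kappa$, every $j$-good interval with $|I|\ge L_{j-1}$ satisfies

$$\int_Iy_j^2\,dt\ge c\,\varepsilon^{k_j}L_j^{k_j-1}|I|,\tag{6.5}$$

with $c$ independent of $\kappa$.

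For $j=1$, the interval consists of at most $C|I|/h$ pieces on which $\dot y_1$ is constantly $1$ or $-1$. A piece of length $a$ contributes at least $a^3/12$. By convexity, $\int_Iy_1^2\ge ch^2|I|$. This is (6.5), since $h^2=\varepsilon^3L_1^2$.

Assume (6.5) for some $j<q$, and let $I$ be $(j+1)$-good with $|I|\ge L_j$. It contains at least $|I|/(2L_j)$ nonoverlapping intervals $J$ of length $L_j$. Discard those with $\beta(J)>8K_{j+1}\kappa\varepsilon L_j$, and those with more than $8K_{j+1}L_j/h$ interior switching times. At least $|I|/(4L_j)$ remain. The middle third of each remaining $J$ is $j$-good and has length at least $L_{j-1}$.

For such a $J$, let $\xi_-$ and $\xi_+$ be the values of $\xi$ at its ends, and put
$$\psi(\xi)=\big((\xi-\xi_-)(\xi_+-\xi)/L_j^2\big)^{2d_j+2}.$$
On $J$ we have $\psi(\xi)\le1$. If $\kappa$ is small, then on the middle third both $\xi-\xi_-$ and $\xi_+-\xi$ are at least $L_j/3-2\beta(J)\ge L_j/4$. So $\psi(\xi)\ge c$ there. Lemma 6.2 and (6.5) yield, for small $\kappa$,
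$$\int_J\psi(\xi)y_j^2u\,dt\ge(c-C\kappa^{k_j})(\varepsilon L_j)^{k_j}\ge c'(\varepsilon L_j)^{k_j}.$$

Integrate by parts $d_j+1$ times, using (6.2). The boundary terms vanish, so
$$\Big|\int_J\psi(\xi)y_j^2u\,dt\Big|=\Big|\int_J\psi^{(d_j+1)}(\xi)\,y_{j+1}u\,dt\Big|\le CL_j^{-d_j-1/2}\Big(\int_Jy_{j+1}^2\,dt\Big)^{1/2}.$$
Since $2k_j+2d_j+1=k_{j+1}$, it follows that $\int_Jy_{j+1}^2\ge c\,\varepsilon^{2k_j}L_j^{k_{j+1}}$. Summing over $J$ and using (6.1), we obtain
$$\int_Iy_{j+1}^2\,dt\ge c\,\varepsilon^{2k_j}L_j^{k_{j+1}-1}|I|=c\,\varepsilon^{k_{j+1}}L_{j+1}^{k_{j+1}-1}|I|.$$
This proves the claim.

Finally, apply Lemma 6.2 on $[0,T]$ with $\psi=1$ and $j=q$. By (6.5),
$$0=z_{q,0}(T)=\int_0^Ty_q^2u\,dt\ge(c-C\kappa^{k_q})\,\varepsilon^{k_q}.$$
This is impossible for small $\kappa$. $\square$

Let $\alpha_r$ be the supremum of the numbers $\alpha$ such that $\inf(P_N)-\min(R)=O(N^{-\alpha})$ for every problem, in any dimension, that satisfies (H1)–(H3) and has a relaxed solution.

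**6.3. THEOREM.** *For every $r\ge3$,*
$$\lambda^{-1}\ln r\le1/\alpha_r\le\lambda^{-1}\ln r+4.$$

*Proof.* The right inequality follows from Theorem 5.1.

For the left one, let $k_{j+1}$ be the least odd integer not smaller than $2\lambda k_j$, and let $q$ be the last index with $k_q\le r$. Each increment in (6.1) after $\vartheta_1$ is at least $1-1/\lambda=\lambda^{-1}\ln2\lambda$. Also $k_{j+1}+1\le2\lambda(k_j+1)$, so $r<k_{q+1}<4(2\lambda)^q$. Hence

$$\vartheta_q\ge\frac32+\frac{(q-1)\ln2\lambda}{\lambda}>\frac32+\frac{\ln r-\ln8\lambda}{\lambda}>\frac{\ln r}{\lambda}.\tag{6.6}$$

Let $G$ be the simply connected group with the Lie algebra generated by $X$ and $Y$, identified with a Euclidean space by the exponential map. The left-invariant fields $\pm(X+Y),\pm(X-Y)$ satisfy (H1) and (H2). Consider the minimum time problem from $1$ to $e^X$.

The group acts by flows on the state space of (6.2). The orbit map of the origin sends admissible trajectories to trajectories of (6.2) ending at $(1,0,\dots,0)$, with the same controls. Thus $\min(R)=1$, while $\inf(P_N)\ge1+cN^{-1/\vartheta_q}$ by Theorem 6.1. $\square$

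## 7. Word Metrics

Let $\Gamma$ be a finitely generated torsion-free nilpotent group with a finite symmetric generating set $S$ and word length $|\cdot|_S$. It is a lattice in its Malcev completion $G$. Suppose that $G$ has step at most $r$ and derived length at most $\ell$, where $r,\ell\ge2$. Let $\rho$ be the Stoll length defined by $\log S$. Put
$$\Theta=\min\{\ell,\ 2+\lambda^{-1}\ln(r-1)\},\qquad\Theta_0=\min\{\ell-\tfrac12,\ \Theta\}.$$

The group $G$ is a *Carnot group* if $\mathfrak g=V_1\oplus\dots\oplus V_r$ with $[V_1,V_w]=V_{w+1}$, where $V_{r+1}=0$. In that case the $V_1$-components of $\log S$ define a relaxed length $\rho_\infty$, which is Pansu's limit metric. We put $d=\sum w\dim V_w$.

**7.1. THEOREM.** *There is $C$ such that the following hold for all $\gamma\in\Gamma$.*

(i) $0\le|\gamma|_S-\rho(\gamma)\le C|\gamma|_S^{1-1/\Theta_0}$.

(ii) *Let $S'$ be another finite symmetric generating set, and suppose that the images of $\log S$ and $\log S'$ in $\mathfrak g/\mathfrak g_2$ have the same convex hull. Then, with $C$ depending also on $S'$,*
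$$\big||\gamma|_S-|\gamma|_{S'}\big|\le C|\gamma|_S^{1-1/\Theta}.$$

(iii) *If $G$ is a Carnot group, then $\big||\gamma|_S-\rho_\infty(\gamma)\big|\le C|\gamma|_S^{1-1/\Theta}$. Consequently, for some $c_S>0$,*
$$\#\{\gamma:|\gamma|_S\le n\}=c_Sn^d+O(n^{d-1/\Theta}),$$
*and the word ball of radius $n$, rescaled by $1/n$, is at Gromov–Hausdorff distance $O(n^{-1/\Theta})$ from the unit ball of $\rho_\infty$.*

*Proof.* Apply Theorem 4.1 with the generators $\log S$ to $g=\gamma$. The factor $b$ is then a bounded element of the lattice, so its word length is bounded. Taking $K=0$ gives (i).

For large $K$ we have $\rho_K(\gamma)\le|\gamma|_{S'}$. This gives one inequality in (ii), and the other follows by symmetry.

In (iii), $\rho_K\le\rho_\infty$ for large $K$, which gives the upper bound for $|\gamma|_S$. For the opposite bound, apply Theorem 4.1 with the $V_1$-components of $\log S$ as generators. For these generators and large $K$ we have $\rho_K(\gamma)\le|\gamma|_S$, while every letter has $\rho_\infty$-length at most $1$.

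The $\rho_\infty$-ball of radius $R$ has Haar measure proportional to $R^d$. Since $\Gamma$ has a bounded fundamental domain, this ball contains $c_SR^d+O(R^{d-1})$ lattice points. The volume formula follows. Finally, the map $\gamma\mapsto\delta_{1/n}\gamma$ changes the rescaled distances in the word ball by $O(n^{-1/\Theta})$. Its image is within Hausdorff distance $O(n^{-1/\Theta})$ of the unit ball. $\square$

**7.2. COROLLARY.** *For every $\ell\ge2$, no number smaller than $\ell-\frac12$ can replace $\Theta_0$ in* (i) *for all groups of derived length at most $\ell$. For every $r\ge3$, no number smaller than $\lambda^{-1}\ln r$ can replace $\Theta_0$ in* (i), *or $\Theta$ in* (ii), *for all groups of step at most $r$.*

*Proof.* The fields in (6.2) have rational coefficients. Hence $a=e^{X+Y}$ and $b=e^{X-Y}$ generate a lattice $\Gamma$ in the corresponding group, and $e^{pX}\in\Gamma$ for some positive integer $p$; see [7, Chapter 5].

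Let $S=\{a,b\}^{\pm1}$, and let $n$ be a large multiple of $p$. Then $\rho(e^{nX})=n$. A word of length $n'\le2n$ for $e^{nX}$ becomes, after dilation by $1/n$, a trajectory as in Theorem 6.1 with at most $2n$ arcs and duration $n'/n$. Therefore
$$|e^{nX}|_S\ge n+cn^{1-1/\vartheta_q}.$$

Take $q=\ell-1$ and let all the ratios $k_{j+1}/k_j$ tend to infinity. Then $\vartheta_q\to\ell-\frac12$, with equality when $\ell=2$. This proves the first assertion. The choice leading to (6.6) proves the assertion about (i) in step at most $r$.

For (ii), compare $S_1=\{a,b,a^p,b^p\}^{\pm1}$ with $S_2=S_1\cup\{e^{\pm pX}\}$. Their convex hulls in $\mathfrak g/\mathfrak g_2$ agree. However, $|e^{nX}|_{S_2}\le n/p$ and $|e^{nX}|_{S_1}\ge|e^{nX}|_S/p$. $\square$

**7.3. Remarks.** Part (iii) covers the free nilpotent groups and the groups of integer unitriangular matrices, with any finite symmetric generating set. It improves the exponent $1/r$ for every $r\ge3$. In step two, Stoll's estimates [18] for (i) and for the volume are stronger than ours.

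We do not claim that the volume estimate is sharp. The error $O(n^{d-1})$ conjectured in [3] is not obtained here, and our proof of (iii), unlike those of (i) and (ii), requires $G$ to be a Carnot group. Theorem 6.3 determines $1/\alpha_r$ only up to a bounded additive term.
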